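# Optimal Resampling for Annealed Sequential Monte Carlo Samplers with Imperfect Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Syed, Bouchard-Côté, Chern and Doucet computed the dense-schedule variance of the normalising constant estimator of annealed sequential Monte Carlo (ASMC). They assumed independent incremental weights and deterministic resampling times. We replace these assumptions by a spectral gap and a moment condition, and allow every unbiased resampling scheme, applied at arbitrary data-dependent times. First, we find the smallest asymptotic variance that any such strategy can achieve, and give a necessary and sufficient condition for achieving it. Systematic, stratified and ESS-triggered resampling all satisfy the condition. Second, we let the global barrier grow, with a schedule length that exceeds it by a polynomial factor. The variance can then explode for every strategy. Nevertheless, the best possible limit law in convex order is an explicit lognormal, and a standard resampling scheme attains it. No product structure is needed.

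## 1 Introduction

Annealed importance sampling (AIS; Neal, 2001) and SMC samplers (Del Moral et al., 2006) estimate a normalising constant $Z$ by moving $N$ particles through $T$ distributions on a path. For schedules $\beta_t=\varphi(t/T)$, Syed et al. (2024, Theorem 3) show that

$$NT\operatorname{Var}[\hat Z/Z]\to E(\varphi)\ge\Lambda^2, \tag{1}$$

uniformly over deterministic resampling times. Here $E(\varphi)$ is a kinetic energy and $\Lambda$ is the global barrier. Their Assumptions 2–4 make the incremental weights exactly equilibrated, and independent across both time and particles. As they explain, this model ignores autocorrelation and the noise added by resampling.

Without resampling, the effect of autocorrelation is understood: the local variance in $E(\varphi)$ becomes a Markov chain asymptotic variance. We write $\bar E(\varphi)$ for the resulting energy. It appears in Sivak and Crooks (2012), and rigorously in Beskos et al. (2014) and, for diffusions, Andrieu et al. (2016). The closest result is that of Patel et al. (2026). They prove a central limit theorem with variance $\bar E(\varphi)$ for single-particle AIS with geometrically ergodic invariant kernels, and derive the optimal schedule. We do not claim that constant or that schedule as new.

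Less is known with resampling. Beskos et al. (2014) treat a bounded number of deterministic multinomial resampling steps, for product targets on compact spaces. Bérard et al. (2014) obtain a lognormal limit for multinomial resampling under strong stability conditions. Chopin et al. (2022) identify the schemes that have a continuous-time limit when weights are nearly equal. Le Fay et al. (2026) give finite-sample complexity bounds. These results do not identify the optimum over resampling strategies.

Section 4 identifies it for general forward and backward kernels. No strategy improves on $\bar E(\varphi)$, uniformly in $N$, and we characterise the strategies that attain it. For the geometric path, our moment condition is weaker than that of Syed et al., and its exponent is sharp.

Section 5 extends the optimum to the stable regime $T=\Lambda^{\alpha_T}$, $1<\alpha_T\le2$, $N\asymp\Lambda^2/T$. For $\alpha_T<2$, a spectral gap does not control the variance, so we determine the best possible limit distribution instead. Proofs are in the appendices.

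## 2 Annealed Sequential Monte Carlo samplers

Let $\pi_\beta=\gamma_\beta/Z_\beta$, $\beta\in[0,1]$, be positive probability densities on a standard Borel space, with $\pi_0=\eta$, $Z_0=1$ and $Z_1=Z$. Given forward kernels $M_{\beta,\beta'}$ and backward kernels $L_{\beta',\beta}$, put $P_{\beta,\beta'}=\pi_\beta\otimes M_{\beta,\beta'}$. The incremental weight $G_{\beta,\beta'}(x,x')>0$ is the density of $\pi_{\beta'}(dx')L_{\beta',\beta}(x',dx)$ with respect to $P_{\beta,\beta'}$.

We assume $G_{\beta,\beta}=1$, so that $K_\beta=M_{\beta,\beta}$ preserves $\pi_\beta$. By *MCMC kernels* we mean the case $M_{\beta,\beta'}=K_{\beta'}$ and $G_{\beta,\beta'}(x,x')=\pi_{\beta'}(x)/\pi_\beta(x)$.

### 2.1 Algorithm

Fix a deterministic schedule $0=\beta_0<\dots<\beta_T=1$. Write $\pi_t=\pi_{\beta_t}$, and write $M_t,P_t,G_t$ for the objects indexed by $(\beta_{t-1},\beta_t)$. For the analysis we absorb the running estimate of $Z_{\beta_t}$, divided by its true value, into the weights.

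Start from independent $X_0^n\sim\eta$ with $\omega_0^n=A_0=1$. Iteration $t$ has three steps.

1. **Propagate.** Draw $X^n_{t^-}\sim M_t(X^n_{t-1},\cdot)$, independently given the past.
2. **Reweight.** Set $\omega^n_{t^-}=\omega^n_{t-1}G_t(X^n_{t-1},X^n_{t^-})$ and $A_t=N^{-1}\sum_n\omega^n_{t^-}$.
3. **Resample.** Either keep the particles and weights, or replace particle $n$ by $O_t^n$ copies and set every weight to $A_t$. Call the result $(X_t^n,\omega_t^n)_{n\le N}$.

Let $\mathcal F_{t^-}$ be the history up to and including the decision whether to resample. When resampling occurs, we require only

$$\sum_nO^n_t=N,\qquad \mathbb E[O_t^n\mid\mathcal F_{t^-}]=\omega^n_{t^-}/A_t .$$

A *strategy* is any such rule. Both the decision and the offspring law may depend on the entire history.

A *rounding scheme* is one in which, given $\mathcal F_{t^-}$, each $O_t^n$ is the floor or ceiling of its mean and distinct counts are non-positively correlated. SSP resampling has these properties (Gerber et al., 2019).

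### 2.2 Estimators

The usual estimator is $\hat Z=ZA_T$. Put $\hat\gamma_t[f]=N^{-1}\sum_n\omega_t^nf(X_t^n)$, and define $\hat\gamma_{t^-}$ likewise. Let

$$Q_tf(x)=\int M_t(x,dx')G_t(x,x')f(x'),\qquad Q_{j,t}=Q_{j+1}\cdots Q_t,\qquad Q_{t,t}=I,$$

so that $\pi_{t-1}Q_t=\pi_t$.

Throughout, *a particle variable without a superscript is evaluated at an independent uniform index*. Resampling preserves $\hat\gamma$ in conditional mean, so induction gives the standard identities

$$\mathbb E[\omega_tf(X_t)]=\mathbb E[\omega_{t^-}f(X_{t^-})]=\pi_t[f],\qquad \mathbb E[\omega_{t-1}F(X_{t-1},X_{t^-})]=P_t[F]. \tag{2}$$

## 3 Analysis of ASMC with a finite schedule

Define

$$h_t=Q_{t,T}1,\qquad H_t(x,x')=G_t(x,x')h_t(x')-h_{t-1}(x),$$

and let $\mathcal R_t=\mathbb E[(\hat\gamma_t[h_t]-\hat\gamma_{t^-}[h_t])^2]$ be the resampling noise. The classical martingale decomposition (Del Moral, 2004) takes the following form.

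**Proposition 1.** *For every strategy,*

$$\operatorname{Var}\Big[\frac{\hat Z}Z\Big]=\frac{\operatorname{Var}_\eta[h_0]}N+\frac1N\sum_{t=1}^T\mathbb E\big[\omega_{t-1}^2H_t(X_{t-1},X_{t^-})^2\big]+\sum_{t=1}^T\mathcal R_t. \tag{3}$$

The middle term depends on the joint law of weights and positions, which an adaptive strategy can influence. Our main task is to control it for all strategies at once.

## 4 The dense schedule limit for ASMC

### 4.1 Regularity assumptions

**Assumption 1 (Spectral gap).** There is $\varrho<1$ such that, for all $\beta\le\beta'$, $f\in L^2(\pi_{\beta'})$ and $(X,X')\sim G_{\beta,\beta'}P_{\beta,\beta'}$,

$$\operatorname{Var}\big[\mathbb E[f(X')\mid X]\big]\le\varrho^2\operatorname{Var}[f(X')].$$

**Assumption 2 (Integrability).** There are $B>2b>2$ and $C_0\ge1$ such that, whenever $\Delta=\beta'-\beta>0$,

$$P_{\beta,\beta'}\big[G_{\beta,\beta'}^{(B-\beta)/\Delta}\big]\le C_0,\qquad P_{\beta,\beta'}\Big[\Big|\frac{G_{\beta,\beta'}-1}{\Delta}\Big|^{p(\beta)}\Big]\le C_0,\qquad p(\beta)=\frac{B-\beta}{b-\beta}.$$

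**Assumption 3 (Continuity).** As $\beta'<\beta''$ both tend to $\beta$, we have $P_{\beta',\beta''}\to P_{\beta,\beta}$ in total variation. Moreover, $(G_{\beta',\beta''}-1)/(\beta''-\beta')$ converges in $P_{\beta,\beta}$-probability to a function $\dot G_\beta$.

**Assumption 4 (Schedule generator).** We have $\beta_t=\varphi(t/T)$, where $\varphi$ is a continuously differentiable bijection of $[0,1]$ with $\dot\varphi>0$.

For MCMC kernels, Assumption 1 says that $K_\beta$ has norm at most $\varrho$ on centred $L^2(\pi_\beta)$. Reversibility is not required, and perfect transitions are the case $\varrho=0$. The assumption concerns all test functions, so it is not formally implied by independence of the weights alone.

**Proposition 2.** *Let $\gamma_\beta=\eta e^{\beta V}$ be the geometric path. Use MCMC kernels such that $\beta\mapsto K_\beta(x,\cdot)$ is continuous in total variation for each $x$. If $\eta[|V|^q+e^{qV}]<\infty$ for some $q>2$, then Assumptions 2 and 3 hold.*

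The sufficient condition of Syed et al. implies this moment condition with $q=3$. Section 5.1 shows that no $q<2$ suffices.

### 4.2 Asymptotic variance in the dense schedule limit

The function $\dot G_\beta$ is centred and square integrable, as shown in Lemma 4. Put

$$g_\beta(x)=\int K_\beta(x,dx')\dot G_\beta(x,x'),\qquad \psi_\beta=\sum_{k\ge0}K_\beta^kg_\beta,$$

$$\bar\delta(\beta)=P_{\beta,\beta}\big[(\dot G_\beta(x,x')+\psi_\beta(x')-\psi_\beta(x))^2\big].$$

Thus $\bar\delta(\beta)$ is the asymptotic variance of $\dot G_\beta$ along the stationary $K_\beta$-chain. When its autocorrelations vanish, this is the quantity $\delta(\beta)=P_{\beta,\beta}[\dot G_\beta^2]$ of Syed et al. Define

$$\bar E(\varphi)=\int_0^1\bar\delta(\varphi(u))\dot\varphi(u)^2du,\qquad \bar\Lambda=\int_0^1\sqrt{\bar\delta(\beta)}\,d\beta .$$

Replacing $\bar\delta$ by $\delta$ gives the constants in (1).

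**Theorem 1.** *Suppose Assumptions 1–4 hold, and let $T\to\infty$.*

*(a) Uniformly over all $N\ge1$ and all strategies,*

$$NT\operatorname{Var}[\hat Z/Z]=\bar E(\varphi)+NT\sum_t\mathcal R_t+o(1).$$

*Hence the infimum of the left side over $N$ and over strategies converges to $\bar E(\varphi)\ge\bar\Lambda^2$. If $\bar\delta>0$, then $\bar E(\varphi)=\bar\Lambda^2$ for exactly one generator, given by $\int_0^{\varphi(u)}\sqrt{\bar\delta}=u\bar\Lambda$.*

*(b) Fix $N$ and a strategy for each $T$. Then $NT\operatorname{Var}[\hat Z/Z]\to\bar E(\varphi)$ if and only if*

$$\frac1T\sum_{t=1}^T\mathbb E\Big[1\wedge\Big|\sum_n\psi_{\beta_t}(X^n_t)-\sum_n\psi_{\beta_t}(X^n_{t^-})\Big|\Big]\to0. \tag{4}$$

*In that case $\sqrt{NT}(\hat Z/Z-1)\Rightarrow\mathcal N(0,\bar E(\varphi))$.*

*(c) For rounding schemes, $NT\operatorname{Var}[\hat Z/Z]\to\bar E(\varphi)$ uniformly over $N\ge1$ and over all adaptive resampling times.*

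### 4.3 Strategies that attain the global barrier

**Corollary 1.** *Under Assumptions 1–4 with $N$ fixed, (4) holds for:*

1. *any strategy whose expected number of resampling events is $o(T)$;*
2. *any unbiased scheme triggered when the effective sample size $(\sum_n\omega^n_{t^-})^2/\sum_n(\omega^n_{t^-})^2$ falls below $\nu N$, for fixed $\nu<1$;*
3. *systematic or stratified resampling at arbitrary times, including at every iteration.*

Some condition on the strategy is needed. Even with perfect transitions, multinomial resampling at every iteration gives

$$NT\operatorname{Var}[\hat Z/Z]\to(2-1/N)E(\varphi). \tag{5}$$

## 5 The large barrier limit for ASMC

### 5.1 Failure of the variance criterion

Consider MCMC kernels that stay put with probability at least $1/2$. Keeping only the trajectory that never moves gives $h_0\ge2^{-T}\pi_1/\eta$. By (3), every strategy therefore satisfies

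$$\operatorname{Var}[\hat Z/Z]\ge\frac{4^{-T}\eta[(\pi_1/\eta)^2]-1}N. \tag{6}$$

On the geometric path this is infinite when $\eta[e^{2V}]=\infty$.

Now take $\pi_\beta=\mathcal N(\beta\Lambda,1)$, $\beta_t=t/T$ and $K_\beta(x,\cdot)=(\delta_x+\pi_\beta)/2$. Then $\varrho=1/2$ and $\bar\Lambda=\sqrt3\Lambda$, but the bound in (6) is $(4^{-T}e^{\Lambda^2}-1)/N$. When $T=o(\Lambda^2)$, bounded variance requires exponentially many particles. The next theorem shows that the stable regime survives in distribution, in this example as well.

### 5.2 The optimal limit law

The state space, path, kernels, schedule, strategy and $N$ may now all depend on $T$. We keep Assumption 1 with a fixed $\varrho$, and replace Assumptions 2–4 by the following.

**Assumption 5 (Small increments).** There are constants $a>0$, $C_0\ge1$ and numbers $0<\epsilon=\epsilon_T\le T^{-a}$ such that

$$\max_tP_t\big[e^{|\log G_t|/\epsilon}\big]\le C_0,\qquad T\epsilon^2\le C_0N.$$

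The number $\epsilon$ plays the role of $\Lambda/T$, and can be taken equal to it in the Gaussian example. The restrictions on $\epsilon$ then say that $\alpha_T>1$ and $NT\gtrsim\Lambda^2$.

In view of (6), we measure discrepancy with a limited look-ahead. Let $m=\lceil(\log T)^2\rceil$ and

$$\tilde h_t=Q_{t,(t+m)\wedge T}1,\qquad \tilde H_t(x,x')=G_t(x,x')\tilde h_t(x')-Q_t\tilde h_t(x),$$

$$\bar D_t=P_t[\tilde H_t^2],\qquad \bar D=\sum_t\bar D_t .$$

For a fixed problem satisfying Assumptions 1–4, $T\bar D\to\bar E(\varphi)$; see Appendix C.2.

**Theorem 2.** *Suppose Assumptions 1 and 5 hold and $\bar D/N\to s$. Let $\mathcal L_s=\exp(\sqrt s\,\xi-s/2)$, where $\xi$ is standard normal.*

*(a) For every sequence of strategies and every convex $\Phi:(0,\infty)\to[0,\infty)$,*

$$\liminf_{T\to\infty}\mathbb E[\Phi(\hat Z/Z)]\ge\mathbb E[\Phi(\mathcal L_s)].$$

*In particular, $\liminf\operatorname{Var}[\hat Z/Z]\ge e^s-1$.*

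*(b) If a rounding scheme is applied at every iteration, then $\hat Z/Z\Rightarrow\mathcal L_s$.*

Both variables in (b) are positive with mean one, so expectations of Lipschitz functions also converge. Thus SSP resampling at every iteration is asymptotically optimal among all strategies, simultaneously for every convex Lipschitz loss. One such loss is $|\hat Z/Z-1|$. The boundary case $\alpha_T=1$ is not covered.

### 5.3 High-dimensional scaling

**Corollary 2.** *Suppose Assumptions 1 and 4 and the hypotheses of Proposition 2 hold, and that $\eta[e^{-aV}]<\infty$ for some $a>0$. Take $d$ independent copies of the path and kernels. Let $d\to\infty$ with $T\ge d^{\alpha}$ for some $\alpha>1/2$ and $d/(NT)\to c<\infty$. Then Theorem 2 applies with $s=c\bar E(\varphi)$.*

## A Supplement for Section 3

Norms are taken under the relevant $\pi_t$ for functions of one state, and under $P_t$ for functions of two states. Constants $C$ never depend on $N$, $T$, $t$ or the strategy.

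### A.1 Proof of Proposition 1

The sequence $\hat\gamma_0[h_0],\hat\gamma_{1^-}[h_1],\hat\gamma_1[h_1],\dots$ is a martingale with mean one and final value $\hat Z/Z$. Its propagation increment is

$$N^{-1}\sum_n\omega^n_{t-1}H_t(X^n_{t-1},X^n_{t^-}),$$

whose terms are conditionally independent and centred. Adding the initial variance and the variances of all increments gives (3), as an identity in $[0,\infty]$. ∎

### A.2 One-step estimates

**Lemma 1.** *Put $\chi_t^n=1\wedge|\omega^n_{t^-}/A_t-1|$. For a rounding scheme,*

$$\operatorname{Var}\big[\hat\gamma_t[f]\mid\mathcal F_{t^-}\big]\le\frac{2A_t}{N^2}\sum_n\omega^n_{t^-}\chi^n_tf(X^n_{t^-})^2.$$

*Proof.* The conditional covariance matrix $(c_{nk})$ of the counts has zero row sums and non-positive off-diagonal entries. Hence

$$\sum_{n,k}c_{nk}f_nf_k=\frac12\sum_{n\ne k}(-c_{nk})(f_n-f_k)^2\le2\sum_nc_{nn}f_n^2 .$$

An unbiased rounding of $x\ge0$ has variance at most $x(1\wedge|x-1|)$. Multiplying by $A_t^2/N^2$ gives the claim. ∎

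The next lemma trades a little integrability for stability. The use of $L^p$ stability in SMC follows Schweizer (2012). For a similar passage from an $L^2$ gap to an $L^p$ contraction, see Heilman et al. (2017).

**Lemma 2.** *Suppose Assumption 1 holds, $2\le q<p\le\bar p$, and*

$$P_t\big[G_t^{(1-1/p)/(1/q-1/p)}\big]\le C_0 .$$

*There is $\theta\in(0,1)$, depending only on $\varrho$ and $\bar p$, such that whenever $\pi_t[f]=0$,*

$$\|G_tf(x')\|_q\le C_0^{1/q-1/p}\|f\|_p,\qquad \|Q_tf\|_q\le\theta\,C_0^{1/q-1/p}\|f\|_p .$$

*Proof.* Applying Hölder's inequality to $|G_tF|^q=(G_t|F|^p)^{q/p}G_t^{q-q/p}$ gives

$$\|G_tF\|_q\le C_0^{1/q-1/p}\|F\|_{L^p(G_tP_t)}. \tag{7}$$

The second marginal of $G_tP_t$ is $\pi_t$, so this proves the first bound.

For the second, normalise $\|f\|_p=1$. Under $G_tP_t$, let $Y=f(X')$ and $U=\mathbb E[Y\mid X]$. With $\phi(y)=\operatorname{sgn}(y)|y|^{p/2}$, we have

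$$|y|^p-|u|^p-p\operatorname{sgn}(u)|u|^{p-1}(y-u)\ge\tfrac12(\phi(y)-\phi(u))^2 .$$

The case $u=0$ is clear, and by homogeneity and symmetry it remains to check $u=1$. For $y\ge0$, the left side minus $(y^{p/2}-1)^2$ is $2(y^{p/2}-1)-p(y-1)\ge0$. For $y<0$, the left side is at least $|y|^p+1\ge\frac12(|y|^{p/2}+1)^2$.

Taking expectations and using Assumption 1,

$$1-\mathbb E|U|^p\ge\tfrac12\mathbb E\operatorname{Var}[\phi(Y)\mid X]\ge\tfrac12(1-\varrho^2)\operatorname{Var}[\phi(Y)].$$

Let $Y'$ be an independent copy of $Y$. Since $(\phi(y)-\phi(y'))^2\ge2^{2-p}|y-y'|^p$ and $Y'$ is centred,

$$\operatorname{Var}[\phi(Y)]\ge2^{1-p}\mathbb E|Y-Y'|^p\ge2^{1-p}.$$

Thus $\|U\|_{L^p(G_tP_t)}\le\theta:=(1-2^{-\bar p}(1-\varrho^2))^{1/\bar p}$. Finally, $Q_tf$ is the conditional expectation of $G_tU$ given $X$ under $P_t$. Apply (7) with $F=U$. ∎

## B Supplement for Section 4

### B.1 Proof of Proposition 2

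Choose $2<2b<B<q$. By dominated convergence, $\ell(\beta)=\log Z_\beta$ is continuously differentiable on $[0,B]$. We have $G_{\beta,\beta'}=e^{\Delta(V-\mu)}$, where $\mu=(\ell(\beta')-\ell(\beta))/\Delta$ is bounded. The first expectation in Assumption 2 equals $e^{-(B-\beta)\mu}Z_B/Z_\beta$, which is bounded.

Next, $|G-1|/\Delta\le|V-\mu|(1\vee G)$ and $p(\beta)\Delta\le B-\beta$. The second expectation is therefore at most

$$C\,\eta\big[(1+|V|)^{p(\beta)}(e^{\beta V}1_{V\le0}+e^{BV}1_{V>0})\big].$$

The part with $V>0$ is bounded because $B<q$. For the other part, $p(0)<q$ gives $\beta_*>0$ such that $p(\beta)\le q$ on $[0,\beta_*]$. For $\beta>\beta_*$, the integrand is uniformly bounded on $\{V\le0\}$.

Scheffé's lemma makes $\pi_\beta$ continuous in total variation, and dominated convergence then does the same for $P_{\beta,\beta'}$. The difference quotients in Assumption 3 converge pointwise to $V-\ell'(\beta)$. ∎

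### B.2 Estimates uniform over strategies

Assumptions 1–4 are in force for the rest of Appendix B. Put $p_t=p(\beta_t)$ and $\Delta_t=\beta_t-\beta_{t-1}\le C/T$. The $p_t$ increase from $p_0>2$, and

$$\frac{1-1/p_t}{1/p_{t-1}-1/p_t}=\frac{B-\beta_{t-1}}{\Delta_t}.$$

Lemma 2 therefore applies at every step, and the powers of $C_0$ telescope. For centred $f$,

$$\|Q_{j,t}f\|_{p_j}\le C\theta^{t-j}\|f\|_{p_t}. \tag{8}$$

The function $Q_{j+1}1-1$ is centred and has $L^{p_j}$ norm at most $C/T$. Moreover,

$$h_t-1=\sum_{j=t}^{T-1}Q_{t,j}(Q_{j+1}1-1). \tag{9}$$

Write $H_t=(G_t-1)+G_t(h_t(x')-1)-(h_{t-1}(x)-1)$. Then (8), (9) and the first bound of Lemma 2 give

$$\|h_t-1\|_{p_t}\le C/T,\qquad \|H_t\|_{p_{t-1}}\le C/T. \tag{10}$$

**Lemma 3.** *Let $\omega$ be $\omega_{t^-}$ or $\omega_t$, and let $\Omega$ be $1$, $\omega$ or $A_t$.*

*(a) For $t\ge1$, $\mathbb E[\Omega^{B/\beta_t}]\le C_0$.*

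*(b) If $\mathbb E[\omega|S|^{p_t}]\le C$ and $0\le\chi\le1$, then $\mathbb E[\omega\Omega S^2\chi]\le C(\mathbb E\chi)^c$, where $c=1/2-b/B>0$.*

*(c) $\mathbb E[(\Omega-1)^2]\le C/T$.*

*Proof.* (a) Put $r_t=B/\beta_t$. Jensen's inequality gives $A_t^{r_t}\le N^{-1}\sum_n(\omega^n_{t^-})^{r_t}$, so it suffices to treat $\omega_{t^-}$. The case $t=1$ is Assumption 2.

For $t>1$, define $\lambda\in(0,1)$ by $r_t=(1-\lambda)r_{t-1}+\lambda$. Then $r_t/\lambda=(B-\beta_{t-1})/\Delta_t$. By Hölder's inequality, (2) and induction,

$$\mathbb E[\omega_{t^-}^{r_t}]\le\mathbb E[\omega_{t-1}^{r_{t-1}}]^{1-\lambda}\,\mathbb E[\omega_{t-1}G_t^{r_t/\lambda}]^{\lambda}\le C_0.$$

(b) Apply Hölder's inequality to $\Omega$, $S^2$ and $\chi$ under the probability measure $\mathbb E[\omega\,\cdot\,]$, with reciprocal exponents

$$\frac{\beta_t}{B-\beta_t},\qquad\frac{2(b-\beta_t)}{B-\beta_t},\qquad\frac{B-2b}{B-\beta_t}.$$

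These sum to one. The first factor is bounded because $\mathbb E[\omega\Omega^{r_t-1}]\le C_0$ by (a); it equals one when $t=0$. The second is bounded by hypothesis. The third is at most $\mathbb E[\omega\chi]^{1-2b/B}$, and $\mathbb E[\omega\chi]\le C(\mathbb E\chi)^{1/2}$.

(c) Let $\Sigma_t=\mathbb E[\omega_t^2h_t(X_t)^2]$, and define $\Sigma_{t^-}$ likewise. By (10), $\Sigma_0\le1+C/T^2$. By (2), (10) and (b),

$$\Sigma_{t^-}-\Sigma_{t-1}=\mathbb E[\omega_{t-1}^2H_t^2]\le C/T^2 .$$

On a resampling event, the conditional mean of $\omega_t^2h_t(X_t)^2$ is

$$A_t\hat\gamma_{t^-}[h_t^2]\le\hat\gamma_{t^-}[h_t]^2+A_t\hat\gamma_{t^-}[(h_t-1)^2].$$

The first term on the right is at most $N^{-1}\sum_n(\omega^n_{t^-}h_t(X^n_{t^-}))^2$. The second has mean at most $C/T^2$ by (b). Thus $\Sigma_t\le\Sigma_{t^-}+C/T^2$, and all these quantities are at most $1+C/T$.

Since $\omega h_t$ has mean one, $\mathbb E[(\omega h_t-1)^2]\le C/T$. Also $\mathbb E[\omega^2(h_t-1)^2]\le C/T^2$ by (b). This proves the claim for $\omega$, and Jensen's inequality gives it for $A_t$. ∎

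### B.3 The local limit

**Lemma 4.** *Let $T\to\infty$ along any sequence, with $t\ge1$, $t/T\to u$ and $T-t\to\infty$. Put $\beta=\varphi(u)$. Then*

$$T(h_t-1)\to\dot\varphi(u)\psi_\beta\ \text{ in }\eta\text{-probability},\qquad T^2P_t[H_t^2]\to\dot\varphi(u)^2\bar\delta(\beta).$$

*Moreover, $\bar\delta$ is continuous, and $\beta\mapsto\psi_\beta$ is continuous in $\eta$-probability.*

*Proof.* We use two facts about probability measures $\mu_T\to\mu$ in total variation.

1. If $F_T\to F$ in $\mu$-probability and $\sup_T\mu_T[|F_T|^{p_0}]<\infty$, then $F\in L^{p_0}(\mu)$, $\mu_T[F_T^2]\to\mu[F^2]$, and $F_T\mu_T\to F\mu$ in total variation. This follows by truncation, since $p_0>2$.
2. If $F_T\mu_T\to F\mu$ in total variation, then $F_T\to F$ in $\mu$-probability. To see this, take densities with respect to a common measure, pass to almost everywhere convergent subsequences, and divide.

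Fix $j\ge0$. Both $P_{t+j}$ and $G_{t+j}P_{t+j}$ converge to $P_{\beta,\beta}$ in total variation. Fact 1 and Assumptions 2–4 give

$$T(G_{t+j}-1)P_{t+j}\to\dot\varphi(u)\dot G_\beta P_{\beta,\beta}.$$

In particular, $\dot G_\beta$ is centred and square integrable. Taking first marginals and using fact 2 gives $T(Q_{t+j}1-1)\to\dot\varphi(u)g_\beta$ in $\pi_\beta$-probability.

Similarly, suppose $f_T\to f$ in $\pi_\beta$-probability, with bounded $L^{p_0}(\pi_{t+j})$ norms. Then $f_T(x')G_{t+j}P_{t+j}\to f(x')P_{\beta,\beta}$. Taking first marginals gives $Q_{t+j}f_T\to K_\beta f$ in probability.

We may iterate this step, with (8) supplying the moment bounds. After multiplication by $T$, the term of (9) with index $t+k$ therefore converges to $\dot\varphi(u)K_\beta^kg_\beta$. By (8), the tails of the sum are uniformly geometrically small. Since $\pi_\beta$ is equivalent to $\eta$, the first limit follows.

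Consequently $TH_t\to\dot\varphi(u)(\dot G_\beta+\psi_\beta(x')-\psi_\beta(x))$ in $P_{\beta,\beta}$-probability. Fact 1 and (10) give the second limit.

For continuity, let $u_i\to u$, and metrise convergence in $\eta$-probability. Choose $T_i,t_i$ with $T_i-t_i>i$ and $|t_i/T_i-u_i|<1/i$, such that both quantities are within $1/i$ of their limits at $u_i$. Applying the limits just proved to $(T_i,t_i)$ shows that they are continuous at $u$. Now divide by the appropriate power of $\dot\varphi>0$. ∎

### B.4 Proof of Theorem 1

**(a)** Split according to whether $|\omega_{t-1}-1|>T^{-1/4}$. Lemma 3(b), Lemma 3(c) and (10) give

$$\mathbb E\big[\omega_{t-1}|\omega_{t-1}-1|(TH_t)^2\big]\le CT^{-1/4}+CT^{-c/2}. \tag{11}$$

So we may replace $\mathbb E[\omega_{t-1}^2H_t^2]$ by $P_t[H_t^2]$ in (3), with a uniform error $o(T^{-2})$. By (10), $T\operatorname{Var}_\eta[h_0]\to0$. Lemma 4 with $t=\lceil uT\rceil$, together with dominated convergence, gives

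$$T\sum_tP_t[H_t^2]\to\bar E(\varphi). \tag{12}$$

This proves the expansion. The claim about the infimum follows because $\mathcal R_t\ge0$, with equality for AIS.

As in Syed et al., Cauchy–Schwarz gives $\bar E(\varphi)\ge\bar\Lambda^2$, with equality exactly when $\sqrt{\bar\delta(\varphi)}\,\dot\varphi$ is constant. If $\bar\delta>0$, its continuity makes the solution an admissible generator.

**(b) The criterion.** Put $f_t=T(h_t-1)$ and $\Upsilon_t=\hat\gamma_t[f_t]-\hat\gamma_{t^-}[f_t]$, so that $T^2\mathcal R_t=\mathbb E[\Upsilon_t^2]$. We have

$$\Upsilon_t^2\le2A_t\big(\hat\gamma_t[f_t^2]+\hat\gamma_{t^-}[f_t^2]\big).$$

By Lemma 3(b), $\mathbb E[\Upsilon_t^21_{\mathcal E}]\le C\,\mathbb P(\mathcal E)^c$ for every event $\mathcal E$. The $\Upsilon_t^2$ are thus uniformly integrable. Hence $T\sum_t\mathcal R_t\to0$ if and only if $T^{-1}\sum_t\mathbb E[1\wedge|\Upsilon_t|]\to0$.

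Take $t=\lceil uT\rceil$ with $0<u<1$. By (2) and Lemma 3(c), every measurable set $S$ satisfies

$$\mathbb P(X_t\in S)\le2\pi_t(S)+C/T,$$

and the same holds for $X_{t^-}$. Also, all $N$ weights tend to one in probability, and $\pi_t\to\pi_{\varphi(u)}$ in total variation. Lemma 4 now gives

$$\Upsilon_t-\frac{\dot\varphi(u)}N\sum_n\big(\psi_{\beta_t}(X^n_t)-\psi_{\beta_t}(X^n_{t^-})\big)\to0$$

in probability. Since $\dot\varphi$ is bounded above and away from zero, integrating over $u$ proves the equivalence with (4).

**The central limit theorem.** Under (4), the initial and resampling increments are negligible in $L^2$. What remains is the martingale difference array

$$\sqrt{T/N}\,\omega^n_{t-1}H_t(X^n_{t-1},X^n_{t^-}),$$

ordered by $(t,n)$. The sum of such an array is asymptotically normal if the Lindeberg condition holds and the summed conditional variances converge in probability to a constant, which is then the limiting variance (Hall and Heyde, 1980, Corollary 3.1).

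For $z>0$, the event $|\omega_{t-1}TH_t|>z\sqrt{NT}$ has probability at most $C/(z^2T)$. Lemma 3(b) therefore gives the Lindeberg condition.

Put $v_t(x)=T^2\int M_{t+1}(x,dx')H_{t+1}(x,x')^2$. By (11), the summed conditional variances equal $T^{-1}\sum_{t<T}\hat\gamma_t[v_t]+o(1)$ in $L^1$. By (2) and (10), truncating $v_t$ at a level $L$ costs at most $CL^{1-p_0/2}$ in $L^1$.

Let $w_t=v_t\wedge L-\pi_t[v_t\wedge L]$. Lemma 3(b) gives $\mathbb E[\hat\gamma_j[f]^2]\le C\|f\|_{p_j}^2$. So for $j\le t$, by (8),

$$\big|\mathbb E[\hat\gamma_j[w_j]\hat\gamma_t[w_t]]\big|=\big|\mathbb E[\hat\gamma_j[w_j]\hat\gamma_j[Q_{j,t}w_t]]\big|\le CL^2\theta^{t-j}.$$

Thus $T^{-1}\sum_t\hat\gamma_t[w_t]\to0$ in $L^2$. Now use Lemma 3(c) for $\hat\gamma_t[1]=A_t$, apply (12), and let $L\to\infty$. The summed conditional variances converge to $\bar E(\varphi)$.

**(c)** Lemmas 1 and 3(b) give

$$NT^2\mathcal R_t\le2\,\mathbb E[\omega_{t^-}A_t\chi_tf_t(X_{t^-})^2]\le C(\mathbb E\chi_t)^c .$$

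By Lemma 3(c), $\mathbb E\chi_t\le\mathbb P(A_t<1/2)+2\mathbb E|\omega_{t^-}-A_t|\le CT^{-1/2}$. Apply (a). ∎

### B.5 Proofs of Corollary 1 and (5)

The summand in (4) vanishes if there is no resampling, or if every $O_t^n$ equals one. This proves case 1.

For case 2, let $\zeta^2=N^{-1}\sum_n(\omega^n_{t^-}-1)^2$. The weights have mean at least $1-\zeta$ and root mean square at most $1+\zeta$. Resampling thus requires $\zeta>(1-\sqrt\nu)/(1+\sqrt\nu)$. By Lemma 3(c), this has probability at most $C_\nu/T$, so case 1 applies.

For case 3, put $c_n=\sum_{k\le n}\omega^k_{t^-}/A_t$. In both schemes the $n$-th sampling point is uniform on $(n-1,n)$, and it selects particle $n$ if it lies in $(c_{n-1},c_n)$. The conditional probability that some count differs from one is at most $2\sum_n|c_n-n|$. By Lemma 3(c), this tends to zero in probability, uniformly in $t$.

For (5), perfect transitions make the $X^n_{t^-}$ independent draws from $\pi_t$, independent of the weights. They also give $\bar\delta=\delta$ and $h_t=G_{t+1}$ for $t<T$. For multinomial resampling it follows that

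$$N\mathcal R_t=\mathbb E[A_t^2-\omega_{t^-}^2/N]\operatorname{Var}_{\pi_t}[G_{t+1}].$$

The expectation tends to $1-1/N$ uniformly in $t$. Fact 1 in Lemma 4 and dominated convergence give $T\sum_t\operatorname{Var}_{\pi_t}[G_{t+1}]\to E(\varphi)$. Apply Theorem 1(a). ∎

## C Supplement for Section 5

### C.1 Proof of Theorem 2

We combine Lindeberg's telescoping method with convex comparison of martingales, in the manner of Hajek (1985). The additional difficulty is that a strategy may correlate weights with positions, or let the weights degenerate. Steps 3 and 4 deal with this.

**Step 1: bounds on short windows.** Assumption 5 gives $\|G_t-1\|_p\le C_p\epsilon$ for each fixed $p\ge2$ and large $T$. Apply Lemma 2 with reciprocal exponents that change by $\epsilon$ at each step. The required moment of $G_t$ then has order at most $1/\epsilon$, so it is bounded by $C_0$. Since $m\epsilon\to0$, centred $f$ satisfy

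$$\|Q_{j,t}f\|_p\le C_p\theta_p^{t-j}\|f\|_{2p},\qquad 0\le t-j\le m, \tag{13}$$

with $\theta_p<1$. Write $\theta=\theta_2$. Arguing as for (10),

$$\|\tilde h_t-1\|_p+\|\tilde H_t\|_p\le C_p\epsilon. \tag{14}$$

In particular, $\bar D_t\le C\epsilon^2$. Since each $Q_t$ contracts $L^1$, (9) and (13) also give

$$\|\tilde h_t-h_t\|_1+\|Q_t\tilde h_t-\tilde h_{t-1}\|_1\le CT\theta^m, \tag{15}$$

which decays faster than every power of $T$.

Now $A_t\le2\hat\gamma_t[\tilde h_t]+\hat\gamma_t[1_{\tilde h_t<1/2}]$. Use (2), (15), and (14) with $p>1/a$, and sum over $t$. This gives

$$\mathbb E\max_t\big(A_t-2\hat\gamma_t[h_t]\big)_+\to0.$$

Fix $L\ge1$, and let $J_t$ be the indicator of $\{A_0,\dots,A_t\le L\}$. Doob's inequality and optional stopping for the martingale $\hat\gamma_t[h_t]$ show that, for large $T$,

$$\mathbb P(J_T=0)\le4/L,\qquad\sum_t\mathbb E[A_t(J_{t-1}-J_t)]\le3. \tag{16}$$

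Below, $C_L$ and $o(1)$ may depend on $L$, but the constants in $O(1/L)$ do not.

**Step 2: telescoping.** It suffices to treat smooth convex $\Phi$ with $\Phi''$ compactly supported in $(0,\infty)$. For (a), approximate a general $\Phi$ from below by maxima of finitely many affine functions, and mollify. For (b), every smooth compactly supported function on $(0,\infty)$ is a difference of two such $\Phi$. Since $\hat Z/Z$ and $\mathcal L_s$ have mean one, we may also subtract an affine function and assume that $\Phi$ vanishes for large arguments.

Put $\Psi(x,\tau)=\mathbb E\,\Phi(x\mathcal L_\tau)$. This function is convex in $x$ and satisfies $\Psi_\tau=x^2\Psi_{xx}/2$. For bounded $\tau$ and all $j,k\ge0$, the function

$$x^j\partial_x^k\Psi=\mathbb E\big[(x\mathcal L_\tau)^j\Phi^{(k)}(x\mathcal L_\tau)\mathcal L_\tau^{k-j}\big]$$

is bounded. Hence $\Psi$, $\Psi_\tau$ and $\Psi_{xx}$ are bounded and Lipschitz. Define

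$$s_t=N^{-1}\sum_{j>t}\bar D_j,\qquad U_t=\Psi_{xx}(A_t,s_t)\ge0,$$

$$Y_t=\hat\gamma_t[\tilde h_t],\qquad Y_{t^-}=\hat\gamma_{t^-}[\tilde h_t],\qquad Y_t'=\hat\gamma_{t-1}[Q_t\tilde h_t].$$

Then $Y_T=\hat Z/Z$. By (2), both $Y_{t-1}$ and $Y'_t$ are within $C\epsilon$ of $A_{t-1}$ in $L^1$. Since $\Psi$ is bounded, (16) gives

$$\mathbb E\Phi(\hat Z/Z)-\mathbb E\Phi(\mathcal L_s)=\sum_t(\mathrm I_t+\mathrm{II}_t+\mathrm{III}_t)+O(1/L)+o(1), \tag{17}$$

where

$$\begin{aligned}
\mathrm I_t&=\mathbb E\big[J_{t-1}\big(\Psi(Y'_t,s_t)-\Psi(Y_{t-1},s_{t-1})\big)\big],\\
\mathrm{II}_t&=\mathbb E\big[J_{t-1}\big(\Psi(Y_{t^-},s_t)-\Psi(Y'_t,s_t)\big)\big],\\
\mathrm{III}_t&=\mathbb E\big[J_{t-1}\big(\Psi(Y_t,s_t)-\Psi(Y_{t^-},s_t)\big)\big].
\end{aligned}$$

Conditional Jensen gives $\mathrm{III}_t\ge0$ for every strategy. The equation for $\Psi$, together with (15) and $T\epsilon^2/N\le C_0$, gives

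$$\sum_t\mathrm I_t=-\sum_t\frac{\bar D_t}{2N}\mathbb E[J_{t-1}U_{t-1}A_{t-1}^2]+o(1). \tag{18}$$

**Step 3: propagation.** We have $Y_{t^-}=Y_t'+N^{-1}\sum_n\omega^n_{t-1}\tilde H^n_t$, where the variables $\tilde H_t^n=\tilde H_t(X^n_{t-1},X^n_{t^-})$ are conditionally independent and centred. Put

$$\kappa(x)=\frac{Lx}{L+x},\qquad a^n=\sqrt{\omega^n_{t-1}\kappa(\omega^n_{t-1})}\le\omega^n_{t-1}.$$

Replace the coefficients $\omega^n_{t-1}$ by $a^n$. The argument of $\Psi$ stays positive, because $\tilde H_t\ge-Q_t\tilde h_t$. The conditional expectation of $\Psi$ does not increase, because it is convex in each coefficient and, by Jensen's inequality, smallest when that coefficient is zero.

On $\{J_{t-1}=1\}$ we have $(a^n)^2\le L\omega^n_{t-1}$ and $A_{t-1}\le L$. The Marcinkiewicz–Zygmund and Hölder inequalities therefore give

$$\mathbb E\Big[J_{t-1}\Big|\frac1N\sum_na^n\tilde H^n_t\Big|^3\Big]\le\frac{C_L}{N^{3/2}}\mathbb E\big[\omega_{t-1}|\tilde H_t|^3\big]\le\frac{C_L\epsilon^3}N .$$

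Define

$$v_t(x)=\int M_t(x,dx')\tilde H_t(x,x')^2,\qquad F^n_t=J_tU_t\kappa(\omega^n_t),\qquad\Xi_t[f]=\mathbb E[\omega_tF_tf(X_t)].$$

Then $\pi_{t-1}[v_t]=\bar D_t$ and $\|v_t\|_4\le C\epsilon^2$. Expand $\Psi$ to second order, and replace $\Psi_{xx}(Y'_t,s_t)$ by $U_{t-1}$. Their difference has mean square at most $C\epsilon$, so Cauchy–Schwarz yields

$$\mathrm{II}_t\ge\frac{\Xi_{t-1}[v_t]}{2N}-\frac{C_L\epsilon^{5/2}}N. \tag{19}$$

**Step 4: weights and positions decouple.** We show that

$$\sum_t\big|\Xi_{t-1}[v_t-\bar D_t]\big|=o(T\epsilon^2). \tag{20}$$

The numbers $F_t^n$ are $\mathcal F_{t^-}$-measurable, and they do not depend on $n$ when resampling occurs. Hence

$$\Xi_t[f]=\mathbb E[\omega_{t^-}F_tf(X_{t^-})],\qquad\Xi_{t-1}[Q_tf]=\mathbb E[\omega_{t^-}F_{t-1}f(X_{t^-})].$$

By Cauchy–Schwarz and (2),

$$|\Xi_t[f]-\Xi_{t-1}[Q_tf]|\le e_t\|f\|_2,\qquad e_t^2=\mathbb E[\omega_{t^-}(F_t-F_{t-1})^2]. \tag{21}$$

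By (16), the events $\{J_{t-1}=1,\ J_t=0\}$ contribute at most $C_L$ to $\sum_te_t^2$. On $\{J_t=1\}$, the change in $F$ has three parts.

1. *The change in $U$.* Since $\mathbb E|A_t-A_{t-1}|\le\|G_t-1\|_1$, we have $\mathbb E[J_tA_t(U_t-U_{t-1})^2]\le C_L\epsilon$.
2. *Reweighting.* Since $|\kappa(xg)-\kappa(x)|\le L|\log g|$, this part contributes at most $C_LP_t[G_t\log^2G_t]\le C_L\epsilon^2$.
3. *Resampling.* Direct calculation gives
$$x(\kappa(x)-\kappa(y))^2\le\frac{L^4(x-y)^2}{(L+x)(L+y)^2}=L^2\big(\kappa(y)+\kappa'(y)(x-y)-\kappa(x)\big).$$
Take $x=\omega^n_{t^-}$ and $y=A_t$, and average over $n$. The linear term vanishes, so
$$\mathbb E\big[\omega_{t^-}(\kappa(\omega_t)-\kappa(\omega_{t^-}))^2\big]\le L^2\,\mathbb E[\kappa(\omega_t)-\kappa(\omega_{t^-})].$$
Now $0\le\kappa\le L$ and $\mathbb E|\kappa(\omega_{t^-})-\kappa(\omega_{t-1})|\le C\epsilon$. The right side therefore sums over $t$ to at most $L^2(L+CT\epsilon)$.

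Altogether $\sum_te_t^2\le C_L(1+T\epsilon)$, so $\sum_te_t=o(T)$.

Iterate (21) $k=m\wedge(t-1)$ times, and use (13) with $p=2$. This gives

$$|\Xi_{t-1}[v_t-\bar D_t]|\le C_L\epsilon^2\Big(\theta^k+\sum_{j<k}\theta^je_{t-1-j}\Big).$$

Summing over $t$ proves (20).

**Step 5: proof of (a).** The function $x\kappa(x)$ is convex and at least $x^2-x^3/L$. Since $x^3\Psi_{xx}$ is bounded, Jensen's inequality over the particle index gives

$$\Xi_t[1]\ge\mathbb E[J_tU_tA_t\kappa(A_t)]\ge\mathbb E[J_tU_tA_t^2]-C/L. \tag{22}$$

By (18), (19), (20) and (22), $\sum_t(\mathrm I_t+\mathrm{II}_t)\ge-C/L-o(1)$. Substitute this into (17), and let $T\to\infty$ and then $L\to\infty$.

**Step 6: proof of (b).** Now $\omega^n_{t-1}=A_{t-1}\le L$ on $\{J_{t-1}=1\}$. The expansion of Step 3 therefore applies directly with $a^n=\omega^n_{t-1}$, and gives a two-sided estimate. Because $0\le(x-\kappa(x))\Psi_{xx}\le C/L$, we obtain

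$$\Big|\mathrm{II}_t-\frac{\Xi_{t-1}[v_t]}{2N}\Big|\le\frac{C\bar D_t}{LN}+\frac{C_L\epsilon^{5/2}}N .$$

The first inequality in (22) is now an equality, and $x\kappa(x)\le x^2$. Hence

$$\Big|\sum_t(\mathrm I_t+\mathrm{II}_t)\Big|\le C/L+o(1).$$

It remains to bound $\mathrm{III}_t$ from above. The events $\{J_{t-1}=1,\ J_t=0\}$ contribute $O(1/L)$ in total. On $\{J_t=1\}$, use Taylor's theorem and Lemma 1 with $f=\tilde h_t-1$. The contribution of that event is at most

$$\frac{C_L}N\mathbb E\big[\omega_{t^-}\chi_t(\tilde h_t(X_{t^-})-1)^2\big]\le\frac{C_L\epsilon^2}N\mathbb E[\omega_{t^-}\chi_t]^{1/2}.$$

Considering $\omega_{t^-}\le2A_t$ and $\omega_{t^-}>2A_t$ separately gives $\omega_{t^-}\chi_t\le2|\omega_{t^-}-A_t|$. Moreover,

$$\mathbb E|\omega_{t^-}-A_t|\le2\,\mathbb E|\omega_{t^-}-A_{t-1}|=2\|G_t-1\|_1\le C\epsilon .$$

Thus $\sum_t\mathrm{III}_t=O(1/L)+o(1)$. Letting $T\to\infty$ and then $L\to\infty$ in (17) proves (b). ∎

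### C.2 Proof of Corollary 2

Under Assumptions 1–4, (8), (9) and Lemma 2 give $\|\tilde H_t-H_t\|_2\le C\theta^m/T$ for a single coordinate. With (12), this proves $T\bar D\to\bar E(\varphi)$.

For the product, $\|K_\beta^{\otimes d}f\|_2\le\varrho\|f\|_2$ for centred $f$. This follows by decomposing each tensor factor orthogonally into constants and centred functions. So Assumption 1 holds with the same $\varrho$.

Take $\epsilon=\sqrt d/T$. This is at most a fixed negative power of $T$, and $T\epsilon^2/N=d/(NT)$ is bounded. The function $\ell(\beta)=\log Z_\beta$ is smooth on a neighbourhood of $[0,1]$. For $r=\pm1/\epsilon$ we have $|r|\Delta_t\le C/\sqrt d$, so for large $d$,

$$\log P_t[G_t^r]=\ell(\beta_{t-1}+r\Delta_t)-\ell(\beta_{t-1})-r\big(\ell(\beta_t)-\ell(\beta_{t-1})\big)\le Cr^2\Delta_t^2\le C/d .$$

Taking $d$-th powers and adding the two signs verifies Assumption 5 for the product.

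Finally, for a single coordinate put

$$x_t=P_t[(G_t\tilde h_t)^2]-1,\qquad y_t=\pi_{t-1}[(Q_t\tilde h_t)^2]-1.$$

Both are $O(T^{-2})$, and $x_t-y_t=\bar D_t$. Since $d/T^2\to0$, the discrepancy of the product at step $t$ is

$$(1+x_t)^d-(1+y_t)^d=d\bar D_t(1+o(1)),$$

uniformly in $t$. Summing over $t$ and dividing by $N$ gives $s=c\bar E(\varphi)$. ∎
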